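# A direct proof that carbon footprint optimization for E-Trucks is NP-hard

Claude

*Autonomous unpublished manuscript*

**Carbon footprint optimization (CFO) asks for the route, speeds and charging stops that bring an electric truck to its destination on time with the least emissions. Su, Lin and Chen showed that CFO is NP-hard, even if any feasible plan is accepted. The earlier proof of this result bisects on the battery capacity and relies on two intermediate routing problems. We give a single reduction from Partition, with one node for each input number and one origin. A route pays in time for the numbers it visits and in energy for those it skips, so it is feasible exactly when it splits the total evenly. The NP-hardness of Partition is the only result we import.**

A long-haul electric truck (E-Truck) has two budgets to respect, a deadline and a battery. Su, Lin and Chen [1] model its routing, speed and charging decisions together as the CFO problem. Their Theorem 1 states that CFO is NP-hard and that finding a feasible solution is already NP-hard. This explains why their algorithm starts from a supplied feasible plan and bounds its error only after it has run. We take this as their main theorem. Their other two theorems apply standard facts about Lagrangian duality.

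The existing argument has several layers. The preprint of ref. [2] proves the same statement by repeatedly calling a CFO feasibility algorithm while bisecting on the capacity. This solves PASO, the path and speed optimization problem of Deng et al. [3], which was also the source of hardness in ref. [4]. PASO is hard because it contains the restricted shortest path (RSP) problem. RSP is in turn hard by a reduction from Partition that uses a chain of parallel arcs [5–7]. Baum et al. [8] obtain hardness for a related electric vehicle problem by fixing the speeds and citing RSP. In all of these vehicle routing proofs, the combinatorial work lies in a cited result. The supplement to ref. [1] was not available to us, so we compare with the proof in ref. [2].

In this paper, we prove both assertions of the theorem directly from Partition. The proof combines two known ideas. Charging each number to one of two resources is the idea of the classical RSP reduction [5–7]. Encoding subsets as increasing paths in a linear order was used by Burckel [9] for paths with one prescribed weight. We use the numbers that such a path jumps over as its second weight. The resulting network fits the CFO model as it stands.

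**Paper Outline.** "Results" explains the construction and compares it with earlier proofs, and "Discussion" describes its scope. "Methods" gives the model and the formal statements. Complete proofs follow in the Supplementary Information at the end of this paper.

## Results

### Visited numbers cost time and skipped numbers cost energy

Let $a_1,\dots,a_n$ be positive integers with sum $2A$. Take nodes $0,1,\dots,n$, with origin $0$ and destination $n$. For every $p<q$, add a road segment from $p$ to $q$ with

$$
\text{travel time } a_q,\qquad \text{energy consumption } \sum_{p<j<q}a_j . \tag{1}
$$

Along any route, each node $j\ge1$ is either entered or jumped over. The number $a_j$ is therefore paid exactly once, in time or in energy, and

$$
\text{total time}+\text{total energy}=2A .
$$

Set both the deadline and the battery capacity to $A$. A route is then feasible exactly when the numbers it visits sum to $A$.

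For example, the numbers $2,3,4,1$ have $A=5$. The route $0\to3\to4$ takes time $4+1$ and consumes energy $2+3$.

### One reduction replaces three

The earlier proof follows the chain Partition → RSP → PASO → CFO. Ours has one step and builds one instance. It needs no bisection, and hence no bound on the optimum and no argument about the precision at which bisection can stop.

One could also shorten the earlier proof by placing the classical RSP network directly inside CFO. This is the shortest alternative we know. In its barest form, that network has two parallel arcs for each number, with weights $(a_j,0)$ and $(0,a_j)$. The CFO model allows neither parallel arcs nor zero travel times. One must therefore subdivide arcs, pad the travel times and correct the deadline for the padding. Construction (1) needs none of these steps (Table 1).

**Table 1 | Three ways to prove that CFO feasibility is NP-hard**

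| | Proof in ref. [2] | Classical network adapted to CFO | This paper |
|---|---|---|---|
| Hardness result imported | PASO, via RSP | Partition | Partition |
| CFO instances built | One per bisection step | One | One |
| Auxiliary nodes | Left to cited results | One per number | None |
| Padding of times and deadline | Left to cited results | Needed | None |

## Discussion

The proof uses no charging stations, speed choices, regenerative braking or variation in carbon intensity. Choosing a route under two budgets is enough. The same network works for every fixed limit on the number of stops and every fixed rational reserve ratio. With a doubled battery, it shows that exact optimization stays hard when a feasible plan is supplied and the deadline is loose (Proposition 1).

Our contribution is a simpler proof of a known theorem. The saving is large relative to the layered proof and modest relative to the adapted classical network. Our network has quadratically many segments, so the classical one remains preferable for proving hardness on sparse or planar graphs, which the theorem does not assert. Like the earlier argument, ours uses numbers written in binary and does not establish strong NP-hardness.

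## Methods

### System model

We use the model of ref. [1]. The network is a directed graph $(\mathcal V,\mathcal E)$ with $\mathcal E\subset\mathcal V\times\mathcal V$ and a set $\mathcal V_c\subset\mathcal V$ of charging stations. Segment $e$ has a length $\ell_e$, positive speed limits $R_e^{lb}\le R_e^{ub}$ and a convex power function $f_e$ of the speed. Driving it in time $t\in[\ell_e/R_e^{ub},\ell_e/R_e^{lb}]$ consumes energy $c_e(t)=t f_e(\ell_e/t)$, which is nonincreasing in $t$.

The truck leaves $o$ at time $0$ with state of charge (SoC) $\beta_0$ and must reach $d$ by time $T$. Its battery capacity is $B$. At a station $v$ it waits for a time $t_w\in[t_w^{lb},t_w^{ub}]$ and charges for a time $t_c\in[0,t_c^{ub}]$. Charging from SoC $\beta$ at time $\tau$ adds energy $\phi_v(t_c,\beta)\in[0,B]$ and has footprint $F_v(\beta,t_c,\tau)$. Both quantities are zero if $t_c=0$ or if $v$ is not a station. The initial charge has carbon intensity $\pi_0$.

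### Problem formulation and hardness

An instance also specifies a limit $N$ on the number of stops and a reserve ratio $\alpha\in[0,1)$. A *plan* $z$ has $N+1$ stages and consists of:

- endpoints $v_0=o$, $\;v_1,\dots,v_N\in\mathcal V_c\cup\{o,d\}$ and $v_{N+1}=d$;
- for each stage $i$, admissible travel times $t_e^i$ and a vector $x^i\in\{0,1\}^{\mathcal E}$ whose net outflow at each node $v$ is $\mathbf 1[v=v_{i-1}]-\mathbf 1[v=v_i]$;
- admissible waiting and charging times $t_w^i,t_c^i$ for $1\le i\le N$;
- scheduled arrival times $\tau_i\in[0,T]$ and SoC levels $\beta_i\in[\alpha B,B]$ for $1\le i\le N+1$.

Put $\tau_0=t_w^0=t_c^0=0$. The plan is *feasible* if, for $i=1,\dots,N+1$,

$$
\delta_i^\tau=\sum_e x_e^it_e^i+t_w^{i-1}+t_c^{i-1}-(\tau_i-\tau_{i-1})\le0, \tag{2}
$$

$$
\delta_i^\beta=\sum_e x_e^ic_e(t_e^i)+\beta_i-\beta_{i-1}-\phi_{v_{i-1}}(t_c^{i-1},\beta_{i-1})\le0. \tag{3}
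$$

CFO asks for a feasible plan that minimizes

$$
F(z)=\pi_0(\beta_0-\beta_{N+1})_++\sum_{i=1}^NF_{v_i}(\beta_i,t_c^i,\tau_i+t_w^i). \tag{4}
$$

This is problem (12) of ref. [1], with each station indicator vector replaced by the node it selects.

In the Partition problem, we are given positive integers $a_1,\dots,a_n$ in binary, with sum $2A$. The question is whether some $S\subseteq\{1,\dots,n\}$ satisfies $a(S)=A$, where $a(S)=\sum_{j\in S}a_j$. This problem is NP-complete (ref. [10]; ref. [5], problem SP12).

**Theorem 1** (ref. [1], Theorem 1)**.** *It is NP-hard to decide whether a CFO instance has a feasible plan. Finding a feasible plan and finding an optimal plan are both NP-hard.*

The proof is in Supplementary Section 1. It takes $N=0$ and $\alpha=0$. The next statement, which Theorem 1 does not need, shows that these choices are inessential.

**Proposition 1.** *Fix an integer $N\ge0$ and rationals $\alpha\in[0,1)$ and $\rho\ge1$. On instances with these values of $N$ and $\alpha$:*

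*(i) Theorem 1 still holds.*

*(ii) Finding an optimal plan is NP-hard even if the input includes a feasible plan of duration at most $T/\rho$.*

### Performance guarantees of the dual algorithm

For completeness, we include the other two theorems of ref. [1]. Their proofs, in Supplementary Section 3, are the usual subgradient estimate [11] and weak duality. We claim no novelty or simplification for them.

Collect the left sides of (2) and (3) in a vector $\delta(z)$. Every term in them is bounded, so there is an $H>0$ with $\|\delta(z)\|\le H$ for all plans. For $\lambda\ge0$, define

$$
D(\lambda)=\min_z\ \{F(z)+\lambda\cdot\delta(z)\},
$$

where $z$ ranges over all plans, feasible or not. We assume that these minima are attained and computed exactly.

The algorithm of ref. [1] starts at $\lambda_1=0$. At iteration $k=1,\dots,K$, it finds a minimizer $z_k$ for $\lambda_k$ and sets $\lambda_{k+1}=(\lambda_k+\theta\,\delta(z_k))_+$. It stops early if $\delta(z_k)=0$, in which case we regard the remaining iterates as constant.

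**Theorem 2** (ref. [1], Theorem 2)**.** *Suppose that $D$ attains its maximum $D^*$ over $\lambda\ge0$ at $\lambda^*$. With $\theta=1/\sqrt K$,*

$$
D^*-\max_{k\le K}D(\lambda_k)\le\frac{\|\lambda^*\|^2+H^2}{2\sqrt K}.
$$

Attainment is implicit in ref. [1], which writes the dual problem as a maximum.

**Theorem 3** (ref. [1], Theorem 3)**.** *Let $\mathrm{OPT}$ be the optimal value of CFO. If $z_k$ is feasible, then $F(z_k)-\mathrm{OPT}\le-\lambda_k\cdot\delta(z_k)$. In particular, $z_k$ is optimal if $\delta(z_k)=0$.*

## Supplementary Information

### 1. Proof of Theorem 1

Given a Partition instance, build the network (1) with $o=0$, $d=n$ and no stations. To realize (1) in the model, give segment $(p,q)$ length $a_q$, both speed limits equal to $1$, and constant power $\frac1{a_q}\sum_{p<j<q}a_j$. Set

$$
T=B=\beta_0=A,\qquad N=\alpha=0,\qquad \pi_0=1 .
$$

This takes polynomial time.

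The graph is acyclic, so the integral unit flow $x^1$ is a single path from $0$ to $n$. Constraints (2) and (3) say that its time is at most $\tau_1$ and its energy is at most $A-\beta_1$, where $\tau_1,\beta_1\in[0,A]$. A path therefore extends to a feasible plan exactly when its time and energy are both at most $A$.

Recording the nodes that a path enters gives a bijection between paths from $0$ to $n$ and sets $S\subseteq\{1,\dots,n\}$ containing $n$. The path for $S$ enters each node of $S$ once and jumps over each node of $\{1,\dots,n\}\setminus S$ once. Hence

$$
\text{time}=a(S),\qquad\text{energy}=2A-a(S). \tag{5}
$$

Both are at most $A$ if and only if $a(S)=A$. One side of any equal partition contains $n$. So the CFO instance is feasible if and only if the Partition instance has a solution.

Any feasible plan reveals such a solution $S$, which can be checked by addition. Finding a feasible plan is therefore NP-hard. Every feasible plan here has footprint $A$ and is thus optimal, so finding an optimal plan is NP-hard too. ∎

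*Remark.* All energies in (1) are nonnegative, so the SoC is lowest at the destination. The proof thus also covers the formulation in ref. [2], which constrains the SoC at every node.

### 2. Proof of Proposition 1

Keep the same network, with $T=A$, $\beta_0=B$, $\pi_0=1$ and $t_w^{lb}=t_w^{ub}=t_c^{ub}=0$. We choose $B$ below.

In a feasible plan, $\sum_i x^i$ is a nonnegative integral unit flow from $0$ to $n$. By acyclicity it is a path, say with set $S$. Summing (2) and (3) over the stages and using (5) gives

$$
a(S)\le A,\qquad 2A-a(S)\le B-\beta_{N+1}=F(z)\le(1-\alpha)B .
$$

Conversely, suppose that $n\in S$, $a(S)\le A$ and $2A-a(S)\le(1-\alpha)B$. Drive the path for $S$ in the first stage and leave the later stages empty. For every $i\ge1$, put $v_i=d$, $\tau_i=a(S)$ and $\beta_i=B-2A+a(S)$. This plan is feasible and has footprint $2A-a(S)$.

(i) Take $B=A/(1-\alpha)$. The conditions on $S$ reduce to $n\in S$ and $a(S)=A$, and we conclude as in Theorem 1.

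(ii) Take $B=2A/(1-\alpha)$, so that the energy condition always holds. Order the numbers so that $a_n$ is smallest. We may assume $n\ge2\rho$, since smaller instances can be solved by enumeration. The single segment $(0,n)$ then gives a feasible plan of duration $a_n\le2A/n\le T/\rho$. Moreover,

$$
\mathrm{OPT}=\min\{\,2A-a(S): n\in S,\ a(S)\le A\,\},
$$

which equals $A$ exactly when an equal partition exists. ∎

### 3. Proofs of Theorems 2 and 3

Write $g_k=\delta(z_k)$, so that $D(\lambda_k)=F(z_k)+\lambda_k\cdot g_k$.

For Theorem 2, the definition of $D$ gives

$$
D^*\le F(z_k)+\lambda^*\cdot g_k=D(\lambda_k)+(\lambda^*-\lambda_k)\cdot g_k .
$$

Taking positive parts does not increase the distance to $\lambda^*\ge0$. Therefore

$$
\|\lambda_{k+1}-\lambda^*\|^2\le\|\lambda_k+\theta g_k-\lambda^*\|^2\le\|\lambda_k-\lambda^*\|^2-2\theta\,\big(D^*-D(\lambda_k)\big)+\theta^2H^2 .
$$

Summing over $k=1,\dots,K$ and using $\lambda_1=0$ yields

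$$
2\theta K\Big(D^*-\max_{k\le K}D(\lambda_k)\Big)\le\|\lambda^*\|^2+K\theta^2H^2 .
$$

Substituting $\theta=1/\sqrt K$ proves the bound. ∎

For Theorem 3, every feasible plan $z$ satisfies $D(\lambda_k)\le F(z)+\lambda_k\cdot\delta(z)\le F(z)$. Hence $F(z_k)+\lambda_k\cdot g_k=D(\lambda_k)\le\mathrm{OPT}$, which is the stated bound. If $g_k=0$, then $z_k$ is feasible and $F(z_k)\le\mathrm{OPT}$, so $z_k$ is optimal. ∎
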